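# Does Conflict Resolution Always Help Downstream ML Models? A Counterexample and Short Proofs of Termination and Hardness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the three theorems of Fan et al. on conflict resolution (CR) for machine learning. Their main theorem asserts that the framework Rock4ML terminates and strictly improves the accuracy of a classifier. We show that its accuracy claim is false as stated, so the theorem has no proof at full strength. The counterexample uses three tuples, logistic regression and a CR method that never errs. We then give short proofs of the parts that hold. Rock4ML terminates with probability 1, provided that each repair attempt succeeds with probability at least $\alpha>0$ and successful repairs are kept. The other two theorems, on the NP-hardness of finding influential attributes and influential tuples, follow at full strength from one reduction with a fixed linear model and a fixed cleaning rule.

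## 1 INTRODUCTION

Data cleaning for machine learning (ML) repairs a training set $\mathcal D$ for the benefit of a model $\mathcal M$. Fan et al. [1] study this task for conflict resolution (CR). Their framework Rock4ML alternates between training $\mathcal M$ and repairing selected attributes and tuples. Its guarantee is their main theorem.

> **Claim** [1, Theorem 1]. If the CR method is $\alpha$-accurate, with $\alpha\in(0.5,1]$, then Rock4ML terminates, and outputs a cleaned set $\mathcal D_{\mathcal M}$ and a model trained with it for which $\mathrm{acc}(\mathcal M,\mathcal D_{\mathcal M})>\mathrm{acc}(\mathcal M,\mathcal D)$.

They also show that choosing the best attributes to repair (IA) and the best tuples to repair (IT) are NP-hard [1, Theorems 2 and 3].

The strict inequality plainly fails if $\mathcal D$ has no errors. Can it be saved by requiring an error, or by replacing $>$ with $\ge$? It cannot.

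**Example 1:** The training set $\mathcal D$ of Table 1 has one attribute $A$ and a label $L$. Tuples $t_1$ and $t_3$ conflict, since they agree on $A$ and differ on $L$. The cause is the wrong value $t_3[A]$. Correcting it gives the ground truth $\mathcal D^*$, which has no conflict. Yet this correction lowers the accuracy of logistic regression from $2/3$ to $1/4$, even when the test set is $\mathcal D^*$ itself (Section 3). □

| tid | $A$ in $\mathcal D$ | $A$ in $\mathcal D^*$ | $L$ |
|---|---|---|---|
| $t_1$ | $1$ | $1$ | $+1$ |
| $t_2$ | $-1$ | $-1$ | $-1$ |
| $t_3$ | $\mathbf{1}$ | $\mathbf{3}$ | $-1$ |

**Table 1: A correct repair that hurts**

**Contributions & Organization.** After fixing notation in Section 2, we establish the following.

*(1) A counterexample (Section 3.1).* On Example 1, no run of Rock4ML satisfies the inequality of the Claim, although $\alpha=1$.

*(2) Termination (Section 3.2).* Under the assumptions of [1] on the CR method, made precise as (H1) and (H2) below, Rock4ML halts with probability 1. The proof counts repair attempts. It needs neither $\alpha>0.5$ nor any property of gradient descent.

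*(3) Intractability (Section 4).* One reduction proves both NP-hardness theorems of [1], already for logistic regression. It also shows that deciding whether *any* selective repair improves the validation accuracy is NP-hard.

Section 5 credits earlier work, and Section 6 concludes. The only external result used in the proofs is the NP-hardness of satisfiability [2].

## 2 PRELIMINARIES

*Datasets.* A dataset is a finite relation of tuples $(x,y)$, with attribute vector $x$ and label $y$. A *cell* is one entry of one tuple. It is *wrong* if it differs from its true value.

*Accuracy.* As in [1], $\mathrm{acc}(\mathcal M,\mathcal D)$ is the macro-averaged $F_1$ score, on a clean test set, of $\mathcal M$ trained with $\mathcal D$. It is the mean over the classes of
$$\frac{2\,\mathrm{TP}}{2\,\mathrm{TP}+\mathrm{FP}+\mathrm{FN}},$$
where TP, FP and FN count the true positives, false positives and false negatives of the class. If every class occurs in the test set, the accuracy is 1 exactly when all predictions are right.

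*ML model.* Our constructions use logistic regression without intercept, denoted by LR. It predicts $+1$ if $w\cdot x>0$, and $-1$ otherwise. Training starts at $w=0$ and takes a fixed number $e\ge1$ of full gradient steps, with step sizes $\zeta\in(0,1]$, on the mean of $\ell(y\,w\cdot x)$. Here $\ell(u)=\log(1+\exp(-u))$, so
$$\ell'<0,\qquad \ell'(0)=-\tfrac12,\qquad 0<\ell''\le\tfrac14 .$$
For $e=1$ and rational $\zeta$, training and testing are exact polynomial-time computations.

*CR methods.* A CR method $\mathcal A_{\rm CR}$ may rewrite the cells to which it is applied. The method Oracle always writes the true value. We formalize $\alpha$-accuracy, as described in (F1) of [1, Appendix C], by two conditions.

- **(H1)** Whenever a repair step applies $\mathcal A_{\rm CR}$ to a wrong cell, the cell gets its true value with probability at least $\alpha$, conditioned on everything before that step.
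- **(H2)** A cell that has been correctly fixed is never changed again.

Oracle satisfies both with $\alpha=1$.

## 3 THE CREATOR-CRITIC FRAMEWORK

Rock4ML [1, Figure 4] starts with $\mathcal D_0=\mathcal D$. Round $k$ has three steps.

1. The creator updates the models. The critic samples a validation set $C_k\subseteq\mathcal D_k$, and selects a set $\mathcal S$ of attributes and a set $\mathcal T$ of tuples.
2. The *repair step* applies $\mathcal A_{\rm CR}$ to the $\mathcal S$-cells of all tuples and to all cells of the tuples in $\mathcal T$. This gives $\mathcal D_{k+1}$.
3. If $\mathcal D_{k+1}=\mathcal D_k$, the framework trains $\mathcal M$ further on $\mathcal D_{\mathcal M}=\mathcal D_k$ and returns both.

Theorems A and B do not depend on how the critic makes its choices.

### 3.1 Accuracy

**Theorem A:** *Let $\mathcal M$ be LR, let $\mathcal A_{\rm CR}$ be Oracle, and take the training set $\mathcal D$ and the test set $\mathcal D^*$ of Table 1. Then*

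*(a) $\mathrm{acc}(\mathcal M,\mathcal D)=2/3$, and no parameter $w$ has higher accuracy; and*

*(b) $\mathrm{acc}(\mathcal M,\mathcal D^*)=1/4$.*

*Hence no run of Rock4ML improves the accuracy, and every run that changes the data returns a set $\mathcal D_{\mathcal M}$ with $\mathrm{acc}(\mathcal M,\mathcal D_{\mathcal M})<\mathrm{acc}(\mathcal M,\mathcal D)$.* □

**Proof:** The test accuracy depends only on the sign of $w$:

| | predictions on $\mathcal D^*$ | $F_1$ of class $+1$ | $F_1$ of class $-1$ | accuracy |
|---|---|---|---|---|
| $w>0$ | $+,-,+$ | $2/3$ | $2/3$ | $2/3$ |
| $w=0$ | $-,-,-$ | $0$ | $4/5$ | $2/5$ |
| $w<0$ | $-,+,-$ | $0$ | $1/2$ | $1/4$ |

The training loss is $F(w)=\frac13\sum_i\ell(p_iw)$, where the products $p_i=y_ix_i$ are $(1,1,-1)$ for $\mathcal D$ and $(1,1,-3)$ for $\mathcal D^*$. In both cases $F''\le 11/12$, so each gradient step $g(w)=w-\zeta F'(w)$ is an increasing function of $w$.

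Now $g(0)=\frac{\zeta}{6}\sum_ip_i$ is positive for $\mathcal D$ and negative for $\mathcal D^*$. So each step on $\mathcal D$ maps $[0,\infty)$ into $(0,\infty)$, and each step on $\mathcal D^*$ maps $(-\infty,0]$ into $(-\infty,0)$. Training therefore ends with $w>0$ on $\mathcal D$ and with $w<0$ on $\mathcal D^*$. This proves (a) and (b).

By (a), the returned model cannot beat $2/3$, however it was trained. Since Oracle can change only $t_3[A]$, the returned set is $\mathcal D$ or $\mathcal D^*$. □

The critic of [1] does not always avoid the harmful repair.

**Example 2:** The critic puts each tuple into $C_0$ with a softmax probability, which lies in $(0,1)$. With independent draws, the event $C_0=\{t_1,t_3\}$ has positive probability. These two tuples have equal attributes and opposite labels. So every classifier gets one of them right and has positive accuracy on $C_0$.

The attribute selector [1, Figure 5] starts with best score 0 and has the single candidate $\{A\}$, so it returns $\{A\}$. The repair step produces $\mathcal D^*$, and the next round returns it. Thus the Claim fails even with $\ge$ in place of $>$. □

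*The gap in the original argument.* The proof in [1, Appendix C] uses an observation, (F3), that cleaner training data gives better test accuracy. This is neither proved there nor a hypothesis of the theorem, and Theorem A refutes it.

The last step of that proof also infers a higher $F_1$ score from a lower loss. On $\mathcal D^*$ the loss is convex with $F'(0)>0$, so its minimizer is negative. The $F_1$ score, however, is highest for positive $w$.

### 3.2 Termination

**Theorem B:** *Assume (H1) and (H2) for some $\alpha>0$, and let $\mathcal D$ have $N$ cells. Then Rock4ML terminates with probability 1, and its expected number of rounds is at most $1+N(1+1/\alpha)$.*

*If, in addition, $\mathcal A_{\rm CR}$ never alters a correct cell, the bound becomes $1+W/\alpha$, where $W$ is the number of wrong cells in $\mathcal D$. In that case every wrong cell of $\mathcal D_{\mathcal M}$ was already wrong in $\mathcal D$.* □

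**Proof:** For a cell $c$, let $X_c$ count the repair steps that apply $\mathcal A_{\rm CR}$ to $c$ while it is wrong. Each such attempt succeeds with conditional probability at least $\alpha$, and none follows a success. Hence $\Pr[X_c>j]\le(1-\alpha)^j$, and $\mathbb E[X_c]\le1/\alpha$.

By (H2), a cell can be changed while correct only once, from its initial value. So $c$ changes at most $1+X_c$ times. Every round but the last changes a cell, so there are at most $1+\sum_c(1+X_c)$ rounds. This gives the first bound, and a finite expectation implies termination with probability 1.

If correct cells are never altered, only the $W$ initially wrong cells can change, each at most $X_c$ times. The remaining claims follow. □

*Remark.* An accuracy guarantee can be obtained by changing the algorithm. Fix a finite evaluation set $V$ and a deterministic training procedure. Accept $\mathcal D_{k+1}$ only if retraining on it strictly raises the accuracy on $V$, and otherwise return $\mathcal D_k$.

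The accuracy on $V$ takes finitely many values, so this standard hill-climbing variant always stops. It returns either $\mathcal D$ itself or a set that is strictly better on $V$. Theorem A shows that the first alternative cannot be dropped. Nothing is asserted about data outside $V$.

## 4 IDENTIFYING INFLUENTIAL ATTRIBUTES AND TUPLES

**Problems.** An instance consists of a schema, a training set $\mathcal B$, a validation set $C$, a model $\mathcal M$, a CR method $\mathcal A_{\rm CR}$ and a bound $\delta$. Accuracy is now measured on $C$.

- **IA:** Is there a set $\mathcal S$ of attributes whose cleaning in $\mathcal B$ raises the accuracy by at least $\delta$?
- **IT:** Is there a set $\mathcal T\subseteq\mathcal B$ of tuples whose cleaning raises the accuracy by at least $\delta$?

**NP-hardness.** If the repairable cells lie on a diagonal, choosing attributes is the same as choosing tuples. If the training vectors are also signed unit vectors, the learned weights simply record the choice.

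**Theorem C:** *IA and IT are NP-hard, even when $\mathcal M$ is LR and $\mathcal A_{\rm CR}$ is one fixed rule.* □

**Proof:** Let $\phi$ be a CNF formula over $z_1,\dots,z_n$, with $m\ge 1$ nonempty clauses, none of which mentions a variable twice. Let $b_0,\dots,b_n$ be the unit vectors of $\mathbb R^{n+1}$. We build one instance for both problems, over the schema $(A_0,\dots,A_n,L)$.

*(1) Training set.* $\mathcal B$ consists of $t_0=(-b_0,-1)$ and $t_i=(-b_i,+1)$ for $i\in[1,n]$.

*(2) Validation set.* $C$ consists of a copy of $t_0$ and, for each clause $K$, the tuple
$$s_K=\Big((|K|-1)\,b_0+\sum_{z_i\in K}b_i-\sum_{\neg z_i\in K}b_i,\ \ +1\Big).$$

*(3) CR method.* The rule rewrites a selected cell from $-1$ to $+1$ if its tuple has label $+1$.

*(4) Bound.* $\delta$ is 1 minus the accuracy obtained without cleaning. So both problems ask whether some cleaning makes all predictions on $C$ right.

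The rule can change only the cells $t_i[A_i]$ with $i\ge1$. Thus cleaning attribute $A_i$ has the same effect as cleaning tuple $t_i$. Put $\sigma_i=+1$ if $t_i[A_i]$ is changed and $\sigma_i=-1$ otherwise, and put $\sigma_0=+1$. Read $\sigma_i=+1$ as "$z_i$ is true". In both problems, every truth assignment arises in this way.

After cleaning, the training loss is $\frac1{n+1}\sum_{i=0}^n\ell(\sigma_iw_i)$. A gradient step applies the same map $u\mapsto u-\zeta\ell'(u)/(n+1)$ to each product $\sigma_iw_i$. These products start at 0, and $\ell'<0$. Hence training ends with
$$w=c\,\sigma\qquad\text{for some }c>0 .$$

The copy of $t_0$ has score $w\cdot x=-c$, so it is classified correctly. If $\sigma$ makes $r$ literals of $K$ true, then $s_K$ has score
$$c\,\big(|K|-1+r-(|K|-r)\big)=c\,(2r-1).$$
So $s_K$ is classified correctly exactly when $\sigma$ satisfies $K$. Therefore some cleaning makes all predictions right if and only if $\phi$ is satisfiable.

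The construction takes polynomial time. In particular, $\delta$ is computed by evaluating the clauses under the all-false assignment. □

Theorem C contains Theorems 2 and 3 of [1]. Taking $e=1$ covers their remark that hardness persists under polynomial-time training and testing. For 3-CNF formulas all attribute values lie in $\{-1,0,1,2\}$, so no large numbers are involved.

**Corollary D:** *For the same model and rule, it is NP-hard to decide whether some set of attributes (resp. tuples) strictly improves the validation accuracy. Unless P = NP, no polynomial-time algorithm always finds a set that achieves a positive fraction of the best improvement.* □

**Proof:** In the construction above, an assignment that falsifies $q$ of the $m$ clauses has accuracy
$$\frac{m-q}{2m-q}+\frac1{2+q},$$
which strictly decreases in $q$.

Apply the construction to $\phi'=v\wedge\bigwedge_{K\in\phi}(K\vee\neg v)$, where $v$ is a fresh variable. The all-false assignment falsifies exactly one clause of $\phi'$. So a cleaning improves the accuracy if and only if its assignment satisfies $\phi'$, and $\phi'$ is satisfiable if and only if $\phi$ is. An algorithm as in the second statement would thus find a satisfying assignment whenever one exists. □

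## 5 RELATED WORK

**Data cleaning for ML.** The framework, the problems IA and IT, and the idea of letting a repair set a Boolean variable are from [1]. So is the idea that errors decay geometrically, which Theorem B turns into a standard waiting-time argument. It has been reported before that cleaning can hurt a model [3], and that training on partly cleaned data can mislead [4].

**Convex losses.** Minimizing a convex loss is known to produce poor classifiers on some distributions [5, 6]. In particular, Ben-David et al. [6] give one-dimensional distributions on which the minimizer has the wrong sign. Our set $\mathcal D^*$ uses their mechanism. Theorem A pairs it with an error that hides the effect.

**Hardness of editing training data.** Writing clauses as linear inequalities goes back to Karp [7]. Pitt and Valiant [8] show that learning Boolean threshold functions is hard. Guo et al. [9] prove hardness of deleting training tuples to correct a prediction of a classifier trained by stochastic gradient descent. The closest gadget we know is that of Gupta et al. [10]. They use one unit-vector training point per vertex to reduce vertex cover to budgeted label flipping.

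Our reduction differs from the earlier ones as follows. (1) The proofs in [1] use two separate reductions. Each builds a model with one decision tree per clause, and the model for IT reads a whole relation at once. We use one reduction, two classes and an ordinary linear classifier, with the clauses stored only in the validation data. (2) Unlike [10], we need no budget, and the classifier is the one that training actually produces.

## 6 CONCLUSION

We have shown the following. (1) The accuracy claim in the main theorem of [1] is false, even for a perfect CR method. (2) Its termination claim holds with probability 1 under (H1) and (H2). (3) Both NP-hardness theorems follow from one short reduction. These are worst-case results, and they do not contradict the gains measured in [1].

One topic for future work is to find checkable conditions on the data and the noise under which Rock4ML provably improves test accuracy.
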